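# Sharp limits of spectral equivalence for strain smoothing methods in nearly incompressible plane elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge-based smoothed finite element method (ES-FEM) and the strain-smoothed element method (SSE) improve linear triangles without adding unknowns. Lee and Park proved, for the Poisson problem, that their stiffness matrices are spectrally equivalent to the standard one, and observed the same in compressible elasticity. We determine how far this extends to clamped plane strain with a large Lamé ratio $\lambda$ on quasi-uniform meshes. The equivalence constant is at most of order $\min\{\lambda,\rho^2\log(1+\rho),h^{-2}\}$, where $\rho h$ measures the largest distance to the boundary or to a vertex of odd degree. Explicit meshes attain this bound, including the logarithm. On uniform refinements of a fixed mesh, the exact order is $\min\{\lambda^{1/2},h^{-2}\}$. For a fixed overlapping decomposition of a convex domain and $\lambda\le h^{-2}$, smoothed local solvers improve the additive Schwarz preconditioner by exactly the order of the equivalence constant. Finally, on the three-direction mesh of a square, the worst-case $H^1$ error of both methods for $L^2$ loads has exact order $\min\{1,\lambda^{1/4}h\}$, against $\min\{1,\lambda^{1/2}h\}$ without smoothing.

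## 1. Introduction

Strain smoothing replaces the strain of a discrete displacement by local averages. It was introduced for mesh-free methods by Chen et al. [1]. Two of its most accurate versions for linear triangles are the ES-FEM of Liu et al. [2] and the SSE of Lee and Lee [3]. The smoothing step of the former is an orthogonal projection [4]. That of the latter amounts to two successive projections, which leads to an $O(h)$ error bound for a fixed material [5].

Solvers for these methods were studied by Lee and Park [6]. For the Poisson problem, they proved that the smoothed stiffness matrix $\bar K$ and the standard matrix $K$ satisfy $\kappa(K^{-1}\bar K)\le C$, so that every preconditioner for $K$ also serves for $\bar K$. They further showed that smoothed local solvers do not increase the usual condition number bound for an additive Schwarz preconditioner. Their experiments indicate the same behavior in plane stress with Poisson's ratio $0.2$.

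In plane strain the Lamé ratio $\lambda$ is unbounded as Poisson's ratio approaches $1/2$. Standard linear elements then lock [7], and their usual $H^1$ error bound is $C\lambda^{1/2}h$; see, e.g., [8]. The ES-FEM is also known to lock [9]. We are not aware of earlier sharp bounds in $\lambda$ for either $\kappa(K^{-1}\bar K)$ or the error of the smoothed methods.

This paper gives such bounds for the clamped problem on quasi-uniform meshes. The equivalence turns out to depend on the *parity of the vertex degrees*. Let $\mathcal O$ consist of $\partial\Omega$ and the interior vertices of odd degree, and set

$$
\rho=1+h^{-1}\max_{x\in\overline\Omega}\operatorname{dist}(x,\mathcal O). \tag{1.1}
$$

We prove

$$
\kappa(K^{-1}\bar K)\le C\min\{\lambda,\ \rho^2\log(1+\rho),\ h^{-2}\}
$$

and construct meshes on which the reverse inequality holds, throughout the range of the three parameters. For generic vertex positions, the equivalence is uniform in $\lambda$ and $h$ if and only if $\rho$ is bounded. On uniform refinements of a fixed mesh, the exact order is $\min\{\lambda^{1/2},h^{-2}\}$.

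The loss is visible in the preconditioners of [6]. With a fixed decomposition and $\lambda=h^{-2}$, we give an example in which the standard Schwarz preconditioner has condition number $O(1)$ for $K$ and of order $h^{-2}$ for $\bar K$. Smoothed local solvers restore $O(1)$, and no gain of larger order is possible.

The same mechanism benefits accuracy. On the three-direction mesh of a square, we show that the worst-case $H^1$ error for $L^2$ loads has exact order $\min\{1,\lambda^{1/4}h\}$. On this mesh, smoothing therefore postpones complete locking from $\lambda\sim h^{-2}$ to $\lambda\sim h^{-4}$, and no further.

Several ingredients are borrowed. Lemma 2.1 adapts the tangential argument of [6, Lemma 3.1]. The link between edge sums and bipartiteness is familiar from the signless graph Laplacian [10]. We also use constraint counting in the spirit of [11] and a stream function splitting of the kind used in [12].

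Section 2 recalls the methods. Section 3 contains the spectral bounds, and Section 4 applies them to Schwarz preconditioners. Section 5 treats locking, and Section 6 concludes. Appendix A states the regularity results that we quote.

## 2. Strain smoothing in plane strain

Let $\Omega$ be a simply connected Lipschitz polygon of diameter at most $2$, and let $V=H_0^1(\Omega)^2$. We normalize the shear modulus by $2\mu=1$, so that $\lambda=\nu/(1-2\nu)$ for Poisson's ratio $\nu$, and assume $\lambda\ge1$. The displacement $u\in V$ solves

$$
a(u,v):=(\varepsilon(u),\varepsilon(v))+\lambda(\operatorname{div}u,\operatorname{div}v)=(f,v)\qquad\forall v\in V, \tag{2.1}
$$

where $\varepsilon$ is the symmetric gradient. We write $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_k$ and $|\cdot|_k$ for the $H^k$ norm and seminorm. We set $\operatorname{curl}\psi=(\psi_y,-\psi_x)$.

Let $\mathcal T_h$, $h\le1$, be a conforming triangulation whose elements have diameter at most $\sigma h$ and area at least $h^2/\sigma$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\sigma$. Let $\{0\}\neq V_h\subset V$ be the continuous piecewise linear fields, and let $I_h$ be nodal interpolation. The matrix of $a$ on $V_h$ is $K$.

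### 2.1. Smoothing operators

For an edge $e$, let $\omega_e$ be the union of the one or two elements containing it. The smoothing domain $s_e$ is the union of the triangles spanned by $e$ and the barycenters of those elements. Let $P$ be the $L^2$ projection onto functions that are constant on each $s_e$.

Joining barycenters to edge midpoints divides each element into three quadrilaterals. Let $P'$ be the $L^2$ projection onto functions that are constant on these.

Set $S=P$ for the ES-FEM and $S=P'P$ for the SSE. By [4] and [5, Theorem 3.3], the smoothed stiffness matrix $\bar K$ is the matrix on $V_h$ of

$$
\bar a(u,v)=(S\varepsilon(u),S\varepsilon(v))+\lambda(S\operatorname{div}u,S\operatorname{div}v).
$$

This form is defined on all of $V$. All results below hold for both methods.

On each element, $P'$ maps the three values $\alpha_k$ of $Pq$ to $(\alpha_{k-1}+\alpha_k)/2$. Since $\sum_k(\alpha_{k-1}+\alpha_k)^2=\sum_k\alpha_k^2+(\sum_k\alpha_k)^2$, we have

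$$
\tfrac12\|Pq\|\le\|Sq\|\le\|Pq\|\le\|q\|. \tag{2.2}
$$

Local Poincaré inequalities give

$$
\|q-Pq\|+\|q-P'q\|\lesssim h|q|_1,\qquad q\in H^1(\Omega). \tag{2.3}
$$

If $q$ is constant on each element, then

$$
\|Pq\|^2=\sum_e\frac1{3|\omega_e|}\Big(\int_{\omega_e}q\Big)^2\asymp h^{-2}\sum_e\Big(\int_{\omega_e}q\Big)^2. \tag{2.4}
$$

### 2.2. Reduction to the divergence

By (2.2), $\bar K\le K$. Let $\gamma\ge1$ be the smallest number such that $K\le\gamma\bar K$.

**Lemma 2.1.** *For $v\in V_h$,*

$$
\bar a(v,v)\asymp|v|_1^2+\lambda\|P\operatorname{div}v\|^2. \tag{2.5}
$$

*Every nodal basis field $b$ satisfies $\bar a(b,b)\asymp a(b,b)\asymp\lambda$. Moreover,*

$$
\kappa(K^{-1}\bar K)\asymp\gamma\asymp1+\max_{0\ne v\in V_h}\frac{\lambda\|\operatorname{div}v\|^2}{|v|_1^2+\lambda\|P\operatorname{div}v\|^2}. \tag{2.6}
$$

*Proof.* Let $t_e$ be a unit tangent to $e$. The number $t_e^T\varepsilon(v)t_e$ depends only on $v|_e$, so it is unchanged by averaging over $s_e$. The three such numbers of an element determine its strain, with a bound depending only on $\sigma$. Hence $\|P\varepsilon(v)\|\gtrsim\|\varepsilon(v)\|$. Korn's inequality $|v|_1^2\le2\|\varepsilon(v)\|^2$ and (2.2) give (2.5).

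Let $b$ belong to the vertex $z$. The one-dimensional Friedrichs inequality on its support gives $\|\operatorname{div}b\|\asymp|b|_1\asymp1$. If $e$ is the edge opposite to $z$ in an element $T$, then $b$ vanishes on $\omega_e\setminus T$. Thus (2.4) gives $\|P\operatorname{div}b\|\asymp1$, which proves the second claim.

It follows that $\lambda_{\max}(K^{-1}\bar K)\asymp1$. Since $\lambda_{\min}(K^{-1}\bar K)=1/\gamma$, (2.6) follows from (2.5). ∎

## 3. Sharp bounds for spectral equivalence

By (2.4), smoothing nearly annihilates a divergence whose element integrals alternate in sign and vary slowly in modulus. Such a checkerboard cannot close up around a vertex of odd degree. We first quantify this obstruction and then study which checkerboards occur as divergences.

### 3.1. General meshes

**Theorem 3.1.** *With $\rho$ defined in (1.1),*

$$
\kappa(K^{-1}\bar K)\lesssim\min\{\lambda,\ \rho^2\log(1+\rho),\ h^{-2}\}.
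$$

*Proof.* The bound by $\lambda$ is immediate from (2.6). For the others, it suffices to show that every elementwise constant $q$ satisfies

$$
\|q\|^2\lesssim\min\{\rho^2\log(1+\rho),h^{-2}\}\,\|Pq\|^2. \tag{3.1}
$$

Set $p_T=h^{-2}|\int_Tq|$ and $j_e=h^{-2}|\int_{\omega_e}q|$. Then $|p_T-p_{T'}|\le j_e$ across an interior edge, and $p_T=j_e$ at a boundary edge. If $z\in T$ is an interior vertex of odd degree, an alternating sum of the integrals $\int_{\omega_e}q$ around $z$ equals $2\int_Tq$. Hence $2p_T\le\sum_{e\ni z}j_e$.

Define a continuous piecewise linear function $\phi$ as follows. It is zero at the vertices in $\mathcal O$. At any other vertex it equals $p_T$ for one adjacent element $T$. Then $|\phi(z)-p_T|\le\sum_{e\ni z}j_e$ whenever $z$ is a vertex of $T$. By (2.4),

$$
\|q\|\lesssim\|\phi\|+\|Pq\|,\qquad h|\phi|_1\lesssim\|Pq\|. \tag{3.2}
$$

Friedrichs' inequality now gives the factor $h^{-2}$ in (3.1).

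Next, extend $\phi$ by zero and tile the plane by squares of side $2\rho h$. Each square contains a zero $z$ of $\phi$ and lies in the disk $B(z,3\rho h)$. In polar coordinates about $z$, for $r\le3\rho h$,

$$
|\phi(r,\theta)|^2\le2\max_{B(z,h)}|\phi|^2+2\log(3\rho)\int_h^{3\rho h}|\partial_s\phi(s,\theta)|^2s\,ds.
$$

Since $\phi(z)=0$, an inverse estimate bounds the maximum by $C|\phi|_{1,B(z,(1+\sigma)h)}^2$. Integrate over the disk and sum over the squares. The disks have bounded overlap, so

$$
\|\phi\|^2\lesssim\rho^2h^2\log(1+\rho)\,|\phi|_1^2.
$$

Together with (3.2), this proves (3.1). ∎

To attain this bound, we need a bounded displacement whose divergence is an exact checkerboard.

**Example 3.2.** Triangulate the strip $0\le y\le1$ by the three triangles below and their translates by $(4k,0)$, $k\in\mathbb Z$. Define $w=(0,w_2)$ by the table and the rule $w_2(x+4,y)=-w_2(x,y)$.

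| Element | Vertices | $w_2$ | $\int_T\operatorname{div}w$ |
|---|---|---|---|
| $T_1$ | $(0,0),(2,0),(1,1)$ | $2+y$ | $1$ |
| $T_2$ | $(2,0),(4,0),(1,1)$ | $6-2x-y$ | $-1$ |
| $T_3$ | $(4,0),(5,1),(1,1)$ | $4-\frac32x+\frac12y$ | $1$ |

Extend the mesh and $w_2$ to the plane by even reflection in the lines $y\in\mathbb Z$. The field $w$ is continuous and bounded, and the vertex degrees are $4$, $6$ and $8$. Translation by $(4,0)$ and each reflection reverse the sign of $\operatorname{div}w$. Therefore

$$
|\operatorname{div}w|\ge\tfrac12,\qquad\int_{\omega_e}\operatorname{div}w=0\quad\text{for every edge }e. \tag{3.3}
$$

**Theorem 3.3.** *For all integers $1\le R\le n$, there is a triangulation of the unit square with $h=1/(4n)$ and $\rho\asymp R$ such that*

$$
\kappa(K^{-1}\bar K)\asymp\min\{\lambda,\ \rho^2\log(1+\rho),\ h^{-2}\}\qquad\text{for all }\lambda\ge1.
$$

*The number $\sigma$ and all implied constants are absolute.*

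*Proof.* The quotient in (2.6) is invariant under dilation, so we work on $(0,4n)^2$ with unit mesh size. Restrict the mesh of Example 3.2 to this square. The vertical sides cut copies of $T_3$ through a vertex, so the result is a conforming triangulation.

For each $z\in4R\mathbb Z^2$ such that $T_1+z$ lies in the closed square, split $T_1+z$ into three at its barycenter. These barycenters have degree three, and all odd interior vertices belong to split triangles. Hence $\rho\asymp R$.

By Theorem 3.1, only the lower bound remains. We may assume that $R$ exceeds a large absolute constant. Let $d$ be the distance to $4R\mathbb Z^2$, and define

$$
\zeta=\frac{\max\{0,\log(d/2)\}}{\log R},\qquad
\phi=I_h\Big(\zeta\,\sin\frac{\pi x}{4n}\,\sin\frac{\pi y}{4n}\Big),\qquad v=I_h(\phi w).
$$

The function $\phi$ vanishes on the boundary and on all split triangles.

We have $\zeta\lesssim1$ everywhere and $\zeta\ge\frac12$ where $d\ge R$. The elements on which $d\ge R$ fill a fixed fraction of $(n,3n)^2$. Also $|\nabla\phi|\lesssim n^{-1}+((1+d)\log R)^{-1}$. Integration gives

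$$
\|\phi\|^2\asymp n^2,\qquad|\phi|_1^2\lesssim1+\frac{n^2}{R^2\log R}. \tag{3.4}
$$

For each edge $e$, let $\phi_e$ be the value of $\phi$ at a vertex of $\omega_e$, chosen to be zero if possible. Either $\phi_e=0$, or $\omega_e$ consists of two unmodified elements. In both cases $\phi_e\int_{\omega_e}\operatorname{div}I_hw=0$, by (3.3). On $\omega_e$, the gradient of

$$
v-\phi_eI_hw=I_h((\phi-\phi_e)w)
$$

is bounded by $C|\phi|_{1,\omega_e}$. Thus $\|P\operatorname{div}v\|\lesssim|\phi|_1$.

The same comparison on single elements, using $|\operatorname{div}w|\ge\frac12$, gives $\|\phi\|\lesssim\|\operatorname{div}v\|+|\phi|_1$. For large $R$, (3.4) then implies $\|\operatorname{div}v\|\gtrsim n$. Finally, $|v|_1\lesssim\|\phi\|\lesssim n$. Substitution in (2.6) yields

$$
\gamma\gtrsim\Big(\frac1\lambda+\frac1{n^2}+\frac1{R^2\log R}\Big)^{-1}.\qquad∎
$$

### 3.2. Generic meshes

The loss of uniformity does not require the special geometry of Example 3.2. Let $Z_h=\{v\in V_h:\operatorname{div}v=0\}$.

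**Theorem 3.4.** *On every mesh of Section 2,*

$$
\sup_{\lambda\ge1}\kappa(K^{-1}\bar K)\gtrsim\frac{\rho^2}{\rho+\dim Z_h}.
$$

*In particular, for a family of meshes with fixed $\sigma$ and $Z_h=\{0\}$, the matrices $K$ and $\bar K$ are spectrally equivalent uniformly in $h$ and $\lambda$ if and only if $\rho$ is bounded.*

*Proof.* We may assume that $\rho$ is large. There is an open disk $B\subset\Omega$ of radius $(\rho-1)h$ without odd vertices. Moving a closed path across an even vertex preserves the parity of its number of edge crossings. Since $B$ is simply connected, the elements meeting $B$ admit signs $\chi_T=\pm1$ that alternate across the edges in $B$.

Let $D$ be a concentric open square of side $\rho h$. The elements meeting $D$ and their neighbors lie in $B$. Let $X$ be the space of elementwise constants supported on the elements meeting $D$. Let $V_D\subset V_h$ be spanned by the basis fields of the $N_D$ vertices in $D$.

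The elements meeting $D$ have $O(\rho)$ vertices outside $D$. Summing their angles gives $\dim X\le2N_D+C\rho$. Since $\dim V_D=2N_D$, the subspace $\operatorname{div}V_D\subset X$ has codimension at most

$$
k=C\rho+\dim Z_h.
$$

Set $m=\lfloor\sqrt k\rfloor+1$. We may assume that $m/\rho$ is small, since otherwise the claim is trivial.

Consider the $m^2$-dimensional space spanned by products of the first $m$ Dirichlet sine functions in each direction on $D$, extended by zero. Its members $\Phi$ satisfy $h|\Phi|_1\lesssim(m/\rho)\|\Phi\|$. Define $q_\Phi\in X$ by $\int_Tq_\Phi=\chi_Th^2\Phi_T$, where $\Phi_T$ is the mean of $\Phi$ on $T$. Local Poincaré inequalities and (2.4) give

$$
\|q_\Phi\|\gtrsim\|\Phi\|-Ch|\Phi|_1\gtrsim\|\Phi\|,\qquad\|Pq_\Phi\|\lesssim h|\Phi|_1.
$$

As $m^2>k$, some nonzero $q_\Phi$ equals $\operatorname{div}v$ with $v\in V_D$. Letting $\lambda\to\infty$ in (2.6) gives the lower bound $c\rho^2/m^2$. The last assertion follows with Theorem 3.1. ∎

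**Remark 3.5.** For a fixed connectivity, $Z_h=\{0\}$ for almost every choice of the vertex coordinates, boundary vertices included.

To see this, extend the mesh to a triangulation of a large triangle with three boundary vertices. Billera [13] proved that, on a generic triangulated disk with $N_b$ boundary vertices, the $C^1$ piecewise quadratics have dimension $N_b+3$. Here they are therefore just the global quadratics. A field in $Z_h$, extended by zero, is the curl of such a function. It is thus affine, and hence zero.

Some condition on $Z_h$ is needed. If each cell of a square grid is cut by both diagonals, then $\rho\asymp h^{-1}$. However, the four divergences in a cell satisfy the classical relation $q_1-q_2+q_3-q_4=0$ [11], so (2.4) gives $\gamma\lesssim1$.

### 3.3. Uniformly refined meshes

Uniform refinement splits each triangle into four congruent ones, and it creates no odd interior vertices. Inside each coarse element, the refined mesh is an affine image of part of the three-direction lattice

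$$
T_{ij}^-=h\,[(i,j),(i+1,j),(i,j+1)],\qquad T_{ij}^+=h\,[(i+1,j+1),(i,j+1),(i+1,j)].
$$

Let $q_{ij}^\pm$ be the value of $q$ on $T_{ij}^\pm$, and let $D_x,D_y$ be the forward difference quotients with step $h$.

**Lemma 3.6.** *On the three-direction lattice, the following hold.*

*(a) If $v$ is continuous and piecewise linear and $q=\operatorname{div}v$, then*

$$
q_{ij}^+-q_{ij}^-=h\,D_xD_y(v_1+v_2)(ih,jh). \tag{3.5}
$$

*(b) If $\psi\in H^3(\mathbb R^2)$, $\psi_{xy}\in H^2(\mathbb R^2)$ and $q=\operatorname{div}I_h\operatorname{curl}\psi$, then*

$$
h^{-2}\sum_e\Big(\int_{\omega_e}q\Big)^2\lesssim h^4|\psi_{xy}|_2^2. \tag{3.6}
$$

*For smooth $\psi$, we also have $q_{ij}^\pm=\mp\frac h2(\psi_{xxy}-\psi_{xyy})(ih,jh)+O(h^2\|D^4\psi\|_\infty)$.*

*Proof.* On an element, $\partial_xv_1$ is the difference quotient along the horizontal edge, and $\partial_yv_2$ is the one along the vertical edge. This gives (a).

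In (b), the same observation shows that $q|_T$ is the mean of $\psi_{xy}$ on the horizontal edge minus its mean on the vertical edge. If $\psi_{xy}$ is affine, this equals $\mp\frac h2(\psi_{xxy}-\psi_{xyy})$ on $T^\pm_{ij}$, and the values on adjacent elements cancel. The Bramble–Hilbert lemma, applied to $\psi_{xy}$, gives $|\int_{\omega_e}q|\lesssim h^3|\psi_{xy}|_{2,\omega_e}$. Summation proves (3.6), and Taylor's theorem gives the last formula. ∎

**Theorem 3.7.** *Let $\mathcal T_h$ result from $k$ uniform refinements of a coarse mesh, and set $m=2^k$. Then*

$$
\min\{\lambda^{1/2},m^2\}\lesssim\kappa(K^{-1}\bar K)\lesssim\min\{\lambda^{1/2}+\lambda m^{-2},\ h^{-2}\}.
$$

*For a fixed coarse mesh, $\kappa(K^{-1}\bar K)\asymp\min\{\lambda^{1/2},h^{-2}\}$, with constants depending on that mesh.*

*Proof.* Let $R$ be the largest power of two not exceeding $\min\{\lambda^{1/4},m\}$. Group the elements into macrotriangles of $R^2$ elements each. Each macrotriangle is the image of

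$$
\tau_R=\{x>0,\ y>0,\ x+y<R\},
$$

with the unit lattice, under an affine map with matrix $F$. The transformation $\hat v(\hat x)=F^{-1}v(x)$ preserves the divergence and changes gradients by bounded factors. We may therefore compute on $\tau_R$ with $h=1$. Both estimates below are trivial for bounded $R$, so let $R$ be large. Fix $0\le\Psi\in C_c^\infty(\tau_1)$ with $\Psi\ne0$.

*Lower bound.* Take $v=I_h\operatorname{curl}(R^2\Psi(\cdot/R))$ on one macrotriangle and zero elsewhere. Since $\Psi$ has compact support, $\Psi_{xxy}-\Psi_{xyy}\not\equiv0$. Lemma 3.6(b) gives

$$
\|\operatorname{div}v\|\gtrsim1,\qquad\|P\operatorname{div}v\|\lesssim R^{-1},
$$

while $|v|_1\lesssim R$. Hence $\gamma\gtrsim\lambda/(R^2+\lambda R^{-2})\gtrsim R^2$.

*Upper bound.* Let $v$ be any continuous piecewise linear field on $\tau_R$, and let $q=\operatorname{div}v$. Set $J^2=\sum(q_T+q_{T'})^2$, summed over pairs of elements of $\tau_R$ that share an edge.

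Define $p=\pm q$ on $T_{ij}^\pm$. The squared jumps of $p$ sum to $J^2$. Replacing $p$ by a nodal function, as in Theorem 3.1, and applying Poincaré's inequality gives a constant $c$ with $\|p-c\|\lesssim RJ$.

Put $\varphi_{ij}=\Psi(i/R,j/R)$. By (3.5) and one summation by parts,

$$
\Big|\sum_{i,j}\varphi_{ij}(p_{ij}^++p_{ij}^-)\Big|\lesssim\Big(\sum_{i,j}|\varphi_{ij}-\varphi_{i-1,j}|^2\Big)^{1/2}|v|_1\lesssim|v|_1.
$$

The sum on the left equals $2c\sum\varphi_{ij}+O(R^2J)$, and $\sum\varphi_{ij}\asymp R^2$. Thus $|c|\lesssim J+R^{-2}|v|_1$, and so

$$
\|q\|\lesssim RJ+R^{-1}|v|_1\quad\text{on }\tau_R.
$$

Squaring and summing over the macrotriangles gives $\gamma\lesssim R^2+\lambda R^{-2}\lesssim\lambda^{1/2}+\lambda m^{-2}$. Theorem 3.1 supplies the bound $h^{-2}$.

For a fixed coarse mesh we have $m\asymp h^{-1}$. Considering $\lambda\le m^4$ and $\lambda>m^4$ separately proves the last assertion. ∎

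**Remark 3.8.** Changing the Lamé ratio in the standard matrix does not help. Let $K'$ be that matrix for any $\lambda'\ge1$. A basis field gives $\lambda_{\max}(K'^{-1}\bar K)\gtrsim\lambda/\lambda'$. Testing the smallest eigenvalue with the maximizer in (2.6) then gives $\kappa(K'^{-1}\bar K)\gtrsim\gamma$.

## 4. Limits on the improvement of preconditioners

We now compare the preconditioners of [6]. Let $V_0,\dots,V_N$ be subspaces of $V_h$ with inclusions $R_j^T$, such that each nodal basis field lies in one of them. The coarse space $V_0$ is arbitrary. Set

$$
M^{-1}=\sum_{j=0}^NR_j^T(R_jKR_j^T)^{-1}R_j,\qquad
\bar M^{-1}=\sum_{j=0}^NR_j^T(R_j\bar KR_j^T)^{-1}R_j.
$$

The variant $\bar M_{\rm alt}^{-1}$ uses $K$ for $j=0$ and $\bar K$ otherwise. We use the standard identity [14, Lemma 2.5]

$$
v^TMv=\min\Big\{\sum_ja(v_j,v_j):v=\sum_jv_j,\ v_j\in V_j\Big\} \tag{4.1}
$$

and its analogues for the other two preconditioners.

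**Proposition 4.1.** *For every such decomposition and every $\lambda\ge1$,*

$$
\frac{\gamma}{\lambda_{\max}(M^{-1}K)}\lesssim\kappa(M^{-1}\bar K)\le\gamma\,\kappa(\bar M^{-1}\bar K).
$$

*Proof.* For a basis field $b$, (4.1) and Lemma 2.1 give $b^TMb\le a(b,b)\lesssim\bar a(b,b)$. Hence $\lambda_{\max}(M^{-1}\bar K)\gtrsim1$. A nonzero field with $a(v,v)=\gamma\bar a(v,v)$ gives $\lambda_{\min}(M^{-1}\bar K)\le\gamma^{-1}\lambda_{\max}(M^{-1}K)$. This proves the first inequality. The second follows from $M^{-1}\le\bar M^{-1}\le\gamma M^{-1}$. ∎

If the subdomains can be colored with $N_c$ colors, then $\lambda_{\max}(M^{-1}K)\le N_c+1$. Thus no choice of coarse space in $M$ removes the factor $\gamma$. Smoothed local solvers can remove it.

**Theorem 4.2.** *Let $\Omega$ be convex. Let $\theta_1,\dots,\theta_N\in C^\infty(\overline\Omega)$ be a fixed partition of unity such that $V_j$ contains the basis fields of all interior vertices in $\operatorname{supp}\theta_j$. If $1\le\lambda\le h^{-2}$, then*

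$$
\kappa(M^{-1}K)+\kappa(\bar M^{-1}\bar K)+\kappa(\bar M_{\rm alt}^{-1}\bar K)\lesssim1,\qquad\kappa(M^{-1}\bar K)\asymp\gamma.
$$

*Here the constants also depend on $\Omega$ and on the partition of unity.*

*Proof.* The largest eigenvalues of the first three operators are at most $N+1$. To bound the smallest ones, we construct a stable decomposition of $v\in V_h$.

Project $v$ onto the divergence-free subspace of $V$ in the inner product $(\nabla\cdot,\nabla\cdot)$. This gives $v=\operatorname{curl}\psi+r$ with $\psi\in H_0^2(\Omega)$ and $\|\psi\|_2\lesssim|v|_1$.

Let $p$ be the pressure of the incompressible Stokes problem with load $r$. By (A.1), $\|p\|_1\lesssim\|r\|$. Testing that problem with $r$ and using orthogonality gives

$$
\|r\|^2=-(p,\operatorname{div}v)=-(p,P\operatorname{div}v)-(p-Pp,\operatorname{div}v).
$$

By (2.3), $\|r\|\lesssim\|P\operatorname{div}v\|+h|v|_1$.

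Set $y_j=\theta_jv+\psi\operatorname{curl}\theta_j$ and $v_j=I_hy_j\in V_j$ for $j\ge1$, and set $v_0=0$. Then $\sum_jv_j=v$ and

$$
\operatorname{div}y_j=\theta_j\operatorname{div}v+\nabla\theta_j\cdot r.
$$

Since $v$ is linear on each element, $\sum_T|y_j|_{2,T}^2\lesssim|v|_1^2$. Therefore $|y_j-v_j|_1\lesssim h|v|_1$. Replacing $\theta_j$ by $P\theta_j$ shows that $\|P(\theta_jq)\|\lesssim\|Pq\|+h\|q\|$. Consequently,

$$
|v_j|_1\lesssim|v|_1,\qquad\|P\operatorname{div}v_j\|\lesssim\|P\operatorname{div}v\|+h|v|_1.
$$

The second estimate also holds with $P$ omitted on both sides.

As $\lambda h^2\le1$, the decomposition is stable for both $a$ and $\bar a$. Identity (4.1) and its analogues prove the first assertion. In particular, $M$ is spectrally equivalent to $K$, so the second assertion follows from (2.6). ∎

The assumption on $V_j$ holds, for small $h$, when the subdomains and the overlap width are fixed. The theorem makes no claim about scalability in $N$.

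**Corollary 4.3.** *Take the mesh of Theorem 3.3 with $R=n$, a decomposition as in Theorem 4.2, and $\lambda=h^{-2}$. Then*

$$
\kappa(M^{-1}K)\asymp1,\qquad\kappa(M^{-1}\bar K)\asymp h^{-2},\qquad\kappa(\bar M^{-1}\bar K)\asymp1.
$$

Thus the transfer of preconditioners in [6, Corollaries 3.3 and 3.5] has no analogue in plane strain that is uniform in $\lambda$. By Proposition 4.1 and Theorem 3.1, the gain $h^{-2}$ from smoothed local solvers has the largest possible order.

## 5. Volumetric locking

In this section $\Omega=(0,1)^2$ carries the three-direction mesh with $h=1/n$, $n\ge2$. Let $u$ solve (2.1), and let $\bar u_h\in V_h$ solve $\bar a(\bar u_h,v)=(f,v)$ for all $v\in V_h$. Let $u_h$ be the standard finite element solution.

Lemma 3.6 shows that smoothing cancels the leading divergence error of an interpolant. There are two difficulties in using this. The solution is only in $H^2$, and no cancellation occurs at boundary edges. A hyperbolic cross truncation of the stream function handles both.

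**Lemma 5.1.** *For $\psi\in H^3(\Omega)\cap H_0^2(\Omega)$ and $\ell\ge h$, there is $z_h\in V_h$ with*

$$
|\operatorname{curl}\psi-z_h|_1\lesssim\ell\|\psi\|_3,\qquad\|P\operatorname{div}z_h\|\lesssim h^2\ell^{-1}\|\psi\|_3.
$$

*Proof.* Let $\eta_k\in H_0^3(0,1)$ be the orthonormal Dirichlet eigenfunctions of $-d^6/dx^6$, with eigenvalues $\xi_k^6$. We have $[L^2,H_0^3]_{j/3}=H_0^j$ for $j=1,2$ [15, Chapter 1, Theorem 11.6]. Hence

$$
\|g^{(j)}\|^2\asymp\sum_k\xi_k^{2j}(g,\eta_k)^2,\qquad g\in H_0^j(0,1),\quad0\le j\le3. \tag{5.1}
$$

We first show that, for $g\in H^3(0,1)\cap H_0^2(0,1)$ and $t>0$,

$$
\sum_m\xi_m^4\min\{1,t^2\xi_m^2\}(g,\eta_m)^2\lesssim t\,\|g''\|\,\|g'''\|. \tag{5.2}
$$

Write $A=\|g''\|$ and $B=\|g'''\|$. As $g''$ has mean zero, $A\le B$ and $\|g''\|_\infty^2\le2AB$. If $tB\ge A$, then (5.2) follows from (5.1) with $j=2$.

Otherwise $t<1$. Fix a smooth function $\vartheta(s)$ equal to $s^2/2$ near $0$ and to zero for $s\ge\frac12$. Set

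$$
g_t(y)=t^2\big[g''(0)\,\vartheta(y/t)+g''(1)\,\vartheta((1-y)/t)\big].
$$

Then $g_t\in H_0^2$ and $g-g_t\in H_0^3$. By (5.1), the left side of (5.2) is at most a constant times

$$
\|g_t''\|^2+t^2\|(g-g_t)'''\|^2\lesssim tAB+t^2B^2\lesssim tAB.
$$

Now expand $\psi=\sum_k\eta_k(x)g_k(y)=\sum_{k,m}c_{km}\eta_k(x)\eta_m(y)$. Each $g_k$ lies in $H^3\cap H_0^2$. Since $\psi_{yy}\in H^1(\Omega)$ vanishes on $x=0$ and $x=1$, (5.1) gives

$$
\sum_k\xi_k^2\|g_k''\|^2\asymp\|\psi_{xyy}\|^2,\qquad\sum_k\|g_k'''\|^2=\|\psi_{yyy}\|^2. \tag{5.3}
$$

Apply (5.2) to $g_k$ with $t=\ell^2\xi_k$, and sum over $k$ using Cauchy–Schwarz and (5.3). Adding the estimate with $x$ and $y$ exchanged gives

$$
\sum_{k,m}(\xi_k^4+\xi_m^4)\min\{1,\ell^4\xi_k^2\xi_m^2\}\,c_{km}^2\lesssim\ell^2\|\psi\|_3^2. \tag{5.4}
$$

Let $\tilde\psi$ be the finite part of the expansion with $\xi_k\xi_m\le\ell^{-2}$. Using (5.1) in each variable, we obtain from (5.4) and (5.3), respectively,

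$$
|\psi-\tilde\psi|_2+\ell^2|\tilde\psi_{xy}|_2\lesssim\ell\|\psi\|_3,\qquad|\tilde\psi_{xy}|_1\lesssim\|\psi\|_3.
$$

Set $z_h=I_h\operatorname{curl}\tilde\psi$. The zero extension of $\tilde\psi$ satisfies the assumptions of Lemma 3.6(b). Thus (3.6) includes the boundary edges and proves the second claim.

For the first claim, note that every $g\in H^2(\Omega)$ satisfies

$$
|I_hg|_1\lesssim|g|_1+h\|g_{xy}\|.
$$

Indeed, $\partial_xI_hg$ is the mean of $g_x$ on a horizontal edge, and the trace inequality in the $y$ direction applies on the square cell. The other derivative is treated symmetrically. Applying this to the components of $\operatorname{curl}(\psi-\tilde\psi)$ gives

$$
|\operatorname{curl}\psi-z_h|_1\lesssim h\|\psi\|_3+|\psi-\tilde\psi|_2+h|\psi_{xy}-\tilde\psi_{xy}|_1\lesssim\ell\|\psi\|_3.\qquad∎
$$

The next lemma separates the small divergence of the solution. The corners need their own treatment because of the weighted term in (A.1).

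**Lemma 5.2.** *Let $u\in V\cap H^2(\Omega)^2$ satisfy $\|u\|_2+\lambda\|\operatorname{div}u\|_1\le1$. Then $u=\operatorname{curl}\psi+d$, with $\psi\in H^3\cap H_0^2$ and $d\in V\cap H^2(\Omega)^2$, such that*

$$
\|\psi\|_3+\|d\|_2\lesssim1,\qquad\|P\operatorname{div}(d-I_hd)\|\lesssim\lambda^{-1/2}h.
$$

*Proof.* Use a fixed smooth partition of unity to write $\operatorname{div}u=\sum_cg_c$. The sum runs over the four corners, and $g_c$ vanishes near the two sides not containing $c$.

Consider $c=0$. Extend $g_c$ by zero to the quadrant $Q$, and let $r$ be the distance to $c$. We have $\|g_c\|_1\lesssim\lambda^{-1}$. Since $\partial_xu_1$ vanishes on $y=0$ and $\partial_yu_2$ vanishes on $x=0$, Hardy's inequality gives $\|g_c/r\|\lesssim1$.

Fix $\beta\in C_c^\infty(Q\cap\{2<|z|<3\})$ with integral one, and set

$$
G(r)=\int g_c(rz)\beta(z)\,dz,\qquad A_r=Q\cap\{r<|z|<3r\}.
$$

The function $G$ is smooth for $r>0$ and vanishes for $r\ge1/\sqrt2$. Its derivative is

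$$
G'(r)=r^{-3}\int\nabla g_c(z)\cdot z\,\beta(z/r)\,dz.
$$

Cauchy–Schwarz and Poincaré's inequality give

$$
r|G(r)|\lesssim\|g_c\|_{A_r},\qquad r|G'(r)|+r^2|G''(r)|+r^{-1}\|g_c-G(r)\|_{A_r}\lesssim|g_c|_{1,A_r}.
$$

Regard $G$ as a radial function on $Q$ and sum over dyadic annuli. This yields

$$
\|G/r\|\lesssim1,\qquad\|G'\|+\|rG''\|+\|(g_c-G)/r\|+\sup r|G'|\lesssim\lambda^{-1}. \tag{5.5}
$$

In particular,

$$
\sup G^2\le2\int_0^\infty|GG'|\,dr\lesssim\|G/r\|\,\|G'\|\lesssim\lambda^{-1}. \tag{5.6}
$$

Let $\zeta$ be a smooth function of the polar angle, equal to $0$ below $\pi/6$ and to $1$ above $\pi/3$. Define

$$
U=(0,y)+\operatorname{curl}(xy\zeta),\qquad d_c=GU.
$$

Then $\operatorname{div}U=1$ and $|D^jU|\lesssim r^{1-j}$. In the sectors adjacent to $y=0$ and $x=0$, the field $U$ equals $(0,y)$ and $(x,0)$, respectively. Hence $d_c\in V$, and (5.5)–(5.6) give $\|d_c\|_2\lesssim1$ and $\|\nabla d_c\|_\infty\lesssim\lambda^{-1/2}$.

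Repeat this construction at each corner, and set $g_*=\sum_c(g_c-\operatorname{div}d_c)$, which has mean zero. Each term equals $g_c-G-U\cdot\nabla G$ and vanishes near the other corners. With $\delta$ the distance to the nearest corner, (5.5) gives

$$
|g_*|_1+\|g_*/\delta\|\lesssim\lambda^{-1}.
$$

By (A.1), there is $d_*\in V$ with $\operatorname{div}d_*=g_*$ and $\|d_*\|_2\lesssim\lambda^{-1}$. Put $d=d_*+\sum_cd_c$. Then $u-d$ is divergence-free, and its stream function $\psi$ has the stated bound.

It remains to estimate $\mathcal Ed$, where $\mathcal E=P\operatorname{div}(I-I_h)$. We have $\|\mathcal Ed_*\|\lesssim h/\lambda$. For $d_c$, the $O(1)$ patches $\omega_e$ within distance $10h$ of $c$ contribute at most $Ch\|\nabla d_c\|_\infty\lesssim\lambda^{-1/2}h$.

On any other patch, let $G_e$ be the mean of $G$. The interpolation estimate and Poincaré's inequality give

$$
\|\mathcal E((G-G_e)U)\|_{s_e}\lesssim h\big(\|G'\|_{\omega_e}+\|rG''\|_{\omega_e}\big).
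$$

For the remaining term $G_e\mathcal EU$, there are two cases.

- If $e$ is a boundary edge, then $U$ is linear on $\omega_e$ or $G_e=0$. The term vanishes.
- If $e$ is interior, then $\omega_e$ and $s_e$ are symmetric about the midpoint of $e$. The interpolation error of a quadratic field is even about that point, so its divergence has mean zero on $s_e$. Thus $\|\mathcal EU\|_{s_e}\lesssim h^2|U|_{3,\omega_e}$.

By (5.5)–(5.6), the squared contributions of these patches sum to at most a constant times

$$
h^2\lambda^{-2}+\lambda^{-1}h^4\int_{10h}^\infty r^{-3}\,dr\lesssim h^2/\lambda.\qquad∎
$$

**Theorem 5.3.** *On the three-direction mesh of the unit square, for all $\lambda\ge1$ and $n\ge2$,*

$$
\sup_{0\neq f\in L^2}\frac{|u-\bar u_h|_1}{\|f\|}\asymp\min\{1,\lambda^{1/4}h\},\qquad
\sup_{0\neq f\in L^2}\frac{|u-u_h|_1}{\|f\|}\asymp\min\{1,\lambda^{1/2}h\}.
$$

*Proof.* *Upper bound.* The bound by a constant follows from coercivity. Scale $f$ so that $\|u\|_2+\lambda\|\operatorname{div}u\|_1=1$. Then $\|f\|\gtrsim1$ by (A.2).

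Set $\ell=\lambda^{1/4}h$ and $v_h=z_h+I_hd$, using Lemmas 5.1 and 5.2. Then

$$
|u-v_h|_1+\bar a(u-v_h,u-v_h)^{1/2}\lesssim\ell+h+\lambda^{1/2}h^2\ell^{-1}\lesssim\ell.
$$

The stress $\Sigma=\varepsilon(u)+\lambda(\operatorname{div}u)I$ satisfies $\|\Sigma\|_1\lesssim1$. Since $S^*S$ is $P$ or $PP'P$, (2.3) gives

$$
|\bar a(u-\bar u_h,v)|=|((S^*S-I)\Sigma,\varepsilon(v))|\lesssim h|v|_1,\qquad v\in V_h.
$$

Taking $v=\bar u_h-v_h$ and using (2.5), we obtain $|\bar u_h-v_h|_1\lesssim\ell$. Hence $|u-\bar u_h|_1\lesssim\ell$.

*Lower bound.* Fix $0\ne\Psi\in C_c^\infty(\tau_1)$. For $0<\ell\le1$, take

$$
u=\operatorname{curl}\big(\ell^2\Psi(\cdot/\ell)\big),\qquad f=-\operatorname{div}\varepsilon(u).
$$

Then $u$ solves (2.1), with $\|f\|\asymp1$ and $|u|_1\asymp\ell$. If $\ell=h$, the field $u$ is supported in one element, so $(f,v)=0$ for all $v\in V_h$ and $\bar u_h=0$. The supremum is therefore at least $ch$.

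Now let $\ell\ge R_0h$, with $R_0$ a large constant. The identity $\bar a(\bar u_h,\bar u_h)=(\varepsilon(u),\varepsilon(\bar u_h))$ and (2.5) give

$$
\|P\operatorname{div}\bar u_h\|\lesssim\lambda^{-1/2}\ell.
$$

Extend all fields by zero, and define $Lv=D_x^2D_y(v_1+v_2)$. For $v\in V_h$, this function is piecewise linear on the lattice. With $q=\operatorname{div}v$, (3.5) gives

$$
h^2Lv(ih,jh)=(q_{i+1,j}^++q_{i+1,j}^-)-2(q_{i+1,j}^-+q_{ij}^+)+(q_{ij}^++q_{ij}^-).
$$

Each bracket is a sum across an edge. Hence $\|Lv\|_{L^2(\mathbb R^2)}\lesssim h^{-2}\|P\operatorname{div}v\|$.

Set $\varphi=Lu$. As $h/\ell\to0$, its rescaled version converges to $\partial_x^2\partial_y(\Psi_y-\Psi_x)\not\equiv0$. For large $R_0$ we thus have $\|\varphi\|\asymp\ell^{-1}$ and $\|\varphi_{xx}\|\lesssim\ell^{-3}$ on $\mathbb R^2$. Moving $D_x^2$ onto $\varphi$ in the first term below gives

$$
\ell^{-2}\asymp\|\varphi\|^2=(L(u-\bar u_h),\varphi)+(L\bar u_h,\varphi)\lesssim\ell^{-3}|u-\bar u_h|_1+\lambda^{-1/2}h^{-2}.
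$$

Choose $\ell=c_0\min\{1,\lambda^{1/4}h\}$, with $c_0$ so small that the last term is absorbed. Then $|u-\bar u_h|_1\gtrsim\ell$. If this choice violates $\ell\ge R_0h$, the bound $ch$ already proves the claim.

*Standard elements.* The upper bound follows from coercivity and Céa's lemma. For the lower bound, repeat the argument with $Lv=D_xD_y(v_1+v_2)$, which satisfies $\|Lv\|\lesssim h^{-1}\|\operatorname{div}v\|$ on $V_h$. This gives

$$
1\lesssim\ell^{-1}|u-u_h|_1+\lambda^{-1/2}h^{-1}\ell,
$$

and we take $\ell=c_0\min\{1,\lambda^{1/2}h\}$. ∎

**Remark 5.4.** Locking is not postponed on meshes with bounded $\rho$. Fix a divergence-free solution $u$, and let $h\to0$ with $\lambda$ varying arbitrarily. If $\bar u_h\to u$ in $V$, then

$$
\lambda\|S\operatorname{div}\bar u_h\|^2=(\varepsilon(u),\varepsilon(\bar u_h))-\|S\varepsilon(\bar u_h)\|^2\to0.
$$

By (3.1), $a(u-\bar u_h,u-\bar u_h)\to0$. The standard solution is the best approximation in this energy, so it converges as well.

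## 6. Conclusion

For clamped plane strain on quasi-uniform triangulations, we found the exact worst-case order of the spectral equivalence constant of the ES-FEM and SSE in terms of $\lambda$, $h$ and the spacing of odd vertices. Uniform refinement of a fixed mesh gives the order $\min\{\lambda^{1/2},h^{-2}\}$. Standard Schwarz preconditioners inherit this loss. Smoothed local solvers remove it for a fixed decomposition of a convex domain when $\lambda\le h^{-2}$. On the three-direction mesh of a square, smoothing reduces the locking factor from $\lambda^{1/2}$ to exactly $\lambda^{1/4}$.

We have not constructed a scalable preconditioner for the range $h^{-2}\ll\lambda\ll h^{-4}$, in which the smoothed methods still converge on that mesh. The corresponding bounds for tetrahedra are also left open.

## Appendix A. Regularity on convex polygons

Let $\Omega$ be a convex polygon, and let $\delta$ be the distance to its nearest corner. The constants below depend only on $\Omega$.

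**Stokes problem** (Kellogg and Osborn [16]; see also [17] for the divergence equation). Let $f\in L^2(\Omega)^2$. Let $g\in H^1(\Omega)$ have mean zero and satisfy $g/\delta\in L^2(\Omega)$. The solution of $-\Delta y+\nabla p=f$, $\operatorname{div}y=g$, with $y\in V$ and $\int_\Omega p=0$, satisfies

$$
\|y\|_2+\|p\|_1\le C\big(\|f\|+|g|_1+\|g/\delta\|\big). \tag{A.1}
$$

**Elasticity** (Brenner and Sung [18], Bacuta and Bramble [19]). Uniformly in $\lambda\ge1$, the solution of (2.1) satisfies

$$
\|u\|_2+\lambda\|\operatorname{div}u\|_1\le C\|f\|. \tag{A.2}
$$
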